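# A cube-root law for the Dirichlet–Neumann iteration in thermal fluid structure interaction with forced convection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a moving fluid changes the convergence rate of the Dirichlet–Neumann iteration for one implicit Euler step of a conjugate heat transfer problem. The model is linear, with constant material coefficients, a prescribed incompressible no-slip flow and a smooth closed interface in dimension $d\ge2$. We assume that the heat penetration depth of one step becomes small compared with the geometry, and that the velocity profile is asymptotically linear across the thermal wall layer. Then a one-dimensional formula in Airy functions gives the contraction factor in the energy norm to leading order, for every strength of the flow. If moreover the maximal wall shear rate $\gamma$ satisfies $\gamma\Delta t\to\infty$, the spectral radius is asymptotic to
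$$0.5303\ldots\cdot\frac{\lambda_1}{\lambda_2}\Big(\frac{D_2}{D_1}\,\gamma\,\Delta t\Big)^{1/3},$$
where $\lambda_m$ and $D_m$ are the conductivities and diffusivities of fluid ($m=1$) and structure ($m=2$). The constant does not depend on the geometry, the dimension or the flow pattern. This law also holds for conforming finite elements on resolving boundary layer meshes. It yields the critical time step and the asymptotically optimal relaxation parameter.

*Keywords:* Thermal Fluid Structure Interaction, Conjugate Heat Transfer, Dirichlet–Neumann Iteration, Wall Shear Rate, Steklov–Poincaré Operator

## 1 Introduction

In a partitioned simulation of conjugate heat transfer, a fluid code and a structure code exchange interface data within each time step. The most common exchange is the Dirichlet–Neumann iteration, in which the fluid receives a temperature and the structure receives a heat flux. Its convergence rate decides how often the two codes are called and how large the time step may be.

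The quantitative theory of this rate rests on two coupled heat equations. Giles [7] studied stability in 1D. Henshaw and Chand [10] used Fourier analysis to express the rate through the quotients of conductivities and diffusivities. Monge and Birken [14] obtained an exact formula for a fully discrete 1D problem, and Görtz and Birken [8] treated steady 1D problems on arbitrary meshes. Recent estimates for the waveform relaxation variant are given in [2, 3]. In all of these analyses the fluid is at rest. The experiments in [14] indicate that a 1D formula can remain useful in 2D and for actual flows, and they raise the question of which formula is the right one there.

Less is known when the fluid moves. In the engineering literature the fluid enters a wall-normal model through a heat transfer coefficient or a Biot number [6, 19]. Fourier analyses of Schwarz methods for advection-diffusion use constant velocities, e.g. [1], as does the energy stability analysis of a partitioned scheme in [15]. A nonzero constant velocity cannot satisfy the no-slip condition. The abstract Steklov–Poincaré theory [16] allows general velocities but does not give the rate.

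In heat transfer, on the other hand, it has been known since Lévêque [11] and Lighthill [12] that the wall heat flux scales with the cube root of the wall shear rate. For a planar shear flow the temperature-to-flux map is a fractional derivative of order $1/3$; see [9] for a recent account. The product of the conductivity ratio and the cube root of a Péclet number appears in Cole's study of a heated strip [5]. The planar Airy computation in section 3 is classical in this sense.

Here we prove that this mechanism governs the iteration on any smooth closed interface. The shear may vary along the wall, turn and vanish, and the flow away from the wall is arbitrary. There are three results for the linear model described in section 2.

1. For flows obeying a wall shear bound, and penetration depths below a fixed geometric length, the rate is at most a constant times $(\lambda_1/\lambda_2)(1+\gamma\Delta tD_2/D_1)^{1/3}$. This includes Galerkin discretizations on graded prismatic wall layers with arbitrarily high aspect ratio.
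2. As the penetration depth tends to zero, for profiles that are asymptotically linear in the thermal wall layer, a 1D formula gives the energy norm of the iteration operator to leading order.
3. If in addition $\gamma\Delta t\to\infty$, the spectral radius obeys the law in the abstract, and the normalized spectrum converges to two segments forming angles of $\pm30^\circ$ with the real axis.

The third result does not follow from the second, because the iteration operator is not normal. To our knowledge, it is the first asymptotically exact convergence rate for this iteration with a no-slip flow.

The paper is arranged as follows. Section 2 sets up the model, the iteration and the discretization. Section 3 derives the 1D formula and states the theorems, which are proved in section 4. Section 5 extends the cube-root law to the fully discrete case and treats relaxation. Section 6 evaluates the law for real materials.

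## 2 A Model Problem: Forced Convection Coupled to Heat Conduction

### 2.1 Model Problem

Let $\Omega_1$ (fluid) and $\Omega_2$ (structure) be disjoint bounded Lipschitz domains in $\mathbb R^d$, $d\ge2$. Their common boundary $\Gamma$ is a smooth compact hypersurface without boundary, at positive distance from $\partial\Omega_m\setminus\Gamma$. We consider
$$
\begin{aligned}
\alpha_1(\partial_tu_1+v\cdot\nabla u_1)-\lambda_1\Delta u_1&=0&&\text{in }\Omega_1,\\
\alpha_2\partial_tu_2-\lambda_2\Delta u_2&=0&&\text{in }\Omega_2,\\
u_1=u_2,\qquad \lambda_1\partial_{n_1}u_1+\lambda_2\partial_{n_2}u_2&=0&&\text{on }\Gamma,
\end{aligned}\tag{1}
$$
with Dirichlet data on $\partial\Omega_m\setminus\Gamma$. The coefficients $\alpha_m,\lambda_m$ are positive constants, and $D_m=\lambda_m/\alpha_m$. The velocity $v$ is Lipschitz continuous in space, divergence free and zero on $\Gamma$.

On either side of $\Gamma$ we use normal coordinates $(x,y)$, where $x\in\Gamma$ and $y$ is the distance to $\Gamma$. We choose the unit of length so that they are valid for $0\le y\le1$. Then
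$$\Delta=\partial_y^2+\Delta_\Gamma+H\partial_y+yQ,\tag{2}$$
with a smooth function $H$ and a smooth family $Q=Q(y)$ of second order differential operators on $\Gamma$. We write $v=v_t+v_n\partial_y$, where $v_t(\cdot,y)$ is a tangent field on $\Gamma$.

### 2.2 Time Discretization

We apply the implicit Euler method with step $\Delta t$, let $v$ denote the velocity at the new time level, and put
$$q=\frac{\lambda_1}{\lambda_2},\qquad D=\frac{D_2}{D_1},\qquad \ell=\sqrt{D_2\Delta t},\qquad\beta=\frac v{D_1}.$$
The length $\ell$ is the depth to which heat penetrates the structure in one step. We assume $\ell\le1$ throughout. The iteration errors solve homogeneous equations for the operators
$$L_1=-\Delta+D\ell^{-2}+\beta\cdot\nabla,\qquad L_2=-\Delta+\ell^{-2}.$$

Let $V_m$ consist of the complex valued functions in $H^1(\Omega_m)$ that vanish on $\partial\Omega_m\setminus\Gamma$, and let
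$$a_1(u,w)=\int_{\Omega_1}\nabla u\cdot\nabla\bar w+D\ell^{-2}u\bar w+(\beta\cdot\nabla u)\bar w,\qquad a_2(u,w)=\int_{\Omega_2}\nabla u\cdot\nabla\bar w+\ell^{-2}u\bar w .$$
The advective term is skew-Hermitian on $V_1$, so both forms are coercive.

### 2.3 Dirichlet–Neumann Iteration

For $g\in H^{1/2}(\Gamma)$ let $u_g\in V_m$ be the solution of $L_mu_g=0$ with trace $g$. The Steklov–Poincaré operator $S_m$ is defined by $\langle S_mg,w|_\Gamma\rangle=a_m(u_g,w)$ for $w\in V_m$. A Dirichlet solve in the fluid followed by a Neumann solve in the structure multiplies the interface error by
$$\Sigma=-q\,S_2^{-1}S_1 .$$
We study its spectral radius $\rho(\Sigma)$ and its operator norm $\|\Sigma\|_E$ with respect to the energy norm $\|g\|_E^2=\langle S_2g,g\rangle$.

### 2.4 Assumptions on the Flow

Let $K\ge1$ be a constant and $\gamma\ge0$ a shear rate. The basic assumption is

**(A1)** $|v_t|\le K\gamma y$ and $|v_n|\le K\gamma y^2$ for $0\le y\le1$.

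We define
$$\sigma=\frac{\gamma}{D_1},\qquad p=\sigma\ell^2=\frac{D_2}{D_1}\gamma\Delta t,\qquad\kappa=(1+p)^{1/3},\qquad\delta=\frac\ell\kappa .$$
The length $\delta$ will be the thickness of the thermal wall layer in the fluid. Constants $C,c$ depend only on the domains, $K$ and $D$, unless stated otherwise.

Asymptotic statements refer to a sequence of problems in which the domains, $K$ and $D$ are fixed, while $\Delta t$, $v$, $\gamma$ and $q$ may vary. For these we assume

**(A2)** $\ell\to0$, and there is a fixed smooth tangent field $\tau$ on $\Gamma$ with $\max|\tau|=1$ such that, for every $z>0$,
$$\sup_{x\in\Gamma}|v_t(x,\delta z)-\gamma\delta z\,\tau(x)|\le o(1)\,\gamma\delta .$$

Thus $\gamma$ plays the role of the maximal wall shear rate.

For example, let $v=\gamma v_0$, where $v_0$ is a fixed smooth incompressible no-slip field with maximal wall shear rate one. Incompressibility gives $\partial_yv_n=0$ on $\Gamma$. Hence both assumptions hold as $\ell\to0$, however $\gamma$ behaves.

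Viscous boundary layers of shrinking thickness $\delta_v$ are also admitted. Suppose that (A1) holds, that $|v_t-\gamma y\tau|\le K\gamma y^2/\delta_v$, and that $\gamma\delta_v^3\ge cD_1$, which is Prandtl's scaling at fixed Prandtl number. Then $(\delta/\delta_v)^3\le\ell/c$, and (A2) holds as $\ell\to0$.

### 2.5 Space Discretization

Let $V_{m,h}\subset V_m$ be finite dimensional spaces with a common trace space $X_h\subset H^1(\Gamma)$. The Galerkin method gives Schur complements $S_{m,h}$ and the iteration matrix $\Sigma_h=-qS_{2,h}^{-1}S_{1,h}$. Its energy norm is the one induced by $S_{2,h}$. From now on $\|\cdot\|$ denotes the norm of $L^2(\Gamma)$ and the associated operator norm. Let $\Pi$ be the $L^2(\Gamma)$-orthogonal projection onto $X_h$.

**(H1)** $\|\nabla_\Gamma\Pi g\|\le K\|g\|_{H^1}$ for $g\in H^1(\Gamma)$, and $\|\nabla_\Gamma g\|\le Kh^{-1}\|g\|$ for $g\in X_h$.

**(H2)** There are nodes $0=y_0<\dots<y_J=1$ with
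$$y_{i+1}\le Ky_i\quad(i\ge1),\qquad y_1\le K\min(h,\ell,\sigma^{-1/2}).$$
The space $V_{1,h}$ contains the zero extension of $g(x)\vartheta(y)$ whenever $g\in X_h$ and $\vartheta$ is continuous and piecewise linear on these nodes with $\vartheta(1)=0$.

These conditions describe a quasi-uniform interface mesh with graded prismatic layers on the fluid side. The bound $y_1\le K\sigma^{-1/2}$ is the thermal analogue of the usual requirement $y^+\lesssim1$. No upper bound on the aspect ratio $h/y_1$ is imposed. For the exact asymptotics we need the mesh to resolve $\ell$ and $\delta$:

**(H3)** $\|g-\Pi g\|+h\|\nabla_\Gamma(g-\Pi g)\|\le Kh^2\|g\|_{H^2}$. Every $u\in V_2\cap H^2(\Omega_2)$ has an approximation in $V_{2,h}$ satisfying the same estimate on $\Omega_2$. Moreover
$$h/\ell\to0,\qquad h_\perp:=\max_i\frac{y_{i+1}-y_i}{y_i+\delta}\to0 .$$

## 3 One-Dimensional Convergence Analysis

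Consider first a flat wall with the shear flow $\gamma y$, and an interface error $e^{ikx/\ell}$. In the variable $z=y/\ell$, the structure responds with the flux $\sqrt{1+k^2}$. The fluid responds with the flux $s(D+k^2,pk)$, where
$$-W''+(\mu+i\eta z)W=0,\quad W(0)=1,\quad W(\infty)=0,\qquad s(\mu,\eta):=-W'(0).\tag{3}$$
We write $W=W(z;\mu,\eta)$ for $\mu>0$ and $\eta\in\mathbb R$. All fractional powers are principal.

**Lemma 1.**

(a) We have $s(\mu,0)=\sqrt\mu$, and for $\eta\ne0$
$$s(\mu,\eta)=-(i\eta)^{1/3}\,\frac{\mathrm{Ai}'(\mu(i\eta)^{-2/3})}{\mathrm{Ai}(\mu(i\eta)^{-2/3})}.$$

(b) We have $|W|\le e^{-\sqrt\mu z}$. The function $W$ is smooth in $(z,\mu,\eta)$, and on compact parameter sets each derivative decays exponentially in $z$.

(c) We have $s(t^2\mu,t^3\eta)=t\,s(\mu,\eta)$ for $t>0$. The function $s$ extends continuously to $\mu\ge0$, with
$$s(0,\eta)=c_0(i\eta)^{1/3},\qquad c_0=-\frac{\mathrm{Ai}'(0)}{\mathrm{Ai}(0)}=0.7290\ldots,\qquad |s(\mu,\eta)-\sqrt\mu|\le C|\eta|^{1/3}.$$

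(d) The modulus $|s(\mu,\eta)|$ is a nondecreasing function of $|\eta|$.

*Proof.* Replace $i\eta$ by $\omega\in\mathbb C\setminus(-\infty,0]$. The decaying solution is a multiple of $\mathrm{Ai}(\omega^{1/3}z+\mu\omega^{-2/3})$. It does not vanish at $z=0$, since all zeros of $\mathrm{Ai}$ are negative. This gives (a).

If $-u''+(\mu+i\eta z)u=f$, then Kato's inequality gives $-|u|''+\mu|u|\le|f|$. Comparison yields the first claim of (b). It also yields $|u|\le e^{-cz}/(\mu-c^2)$ when $u(0)=u(\infty)=0$, $|f|\le e^{-cz}$ and $c^2<\mu$. Applying this inductively to difference quotients in $(\mu,\eta)$ gives the parameter derivatives. The $z$-derivatives follow from the equation.

The homogeneity in (c) comes from rescaling $z$. By (a) and (b), $s$ is continuous on the compact curve $\mu^{3/2}+|\eta|=1$, $\mu\ge0$, and smooth there near $\eta=0$. So the inequality in (c) holds on this curve, and by homogeneity everywhere. It also gives continuity at the origin.

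For (d), note that $s=\int_0^\infty|W'|^2+(\mu+\omega z)|W|^2\,dz$. Thus $s$ is holomorphic in $\omega$, positive for $\omega>0$, and maps the upper half plane to itself. Such a function has the representation
$$\log s=\text{const}+\int_0^\infty\Big(\frac t{1+t^2}-\frac1{t+\omega}\Big)\vartheta(t)\,dt,\qquad0\le\vartheta\le1;$$
see [17, Theorems 6.2 and 6.10]. Take real parts at $\omega=i\eta$. ∎

The worst mode gives the one-dimensional formula
$$F(p)=\sup_{k\ge0}\frac{|s(D+k^2,pk)|}{\sqrt{1+k^2}}.\tag{4}$$
Without flow, $qF(0)=q\max(1,\sqrt D)$, which reproduces the two quotients of [10]. For large $p$ the relevant quantity is
$$c_*=c_0\max_{k\ge0}\frac{k^{1/3}}{\sqrt{1+k^2}}=\frac{2^{1/3}}{\sqrt3}\,c_0=0.5303\ldots,\tag{5}$$
with the maximum at $k=1/\sqrt2$. The mode $k=0$ does not feel the flow at all, so a purely wall-normal analysis misses this effect.

We can now state the results.

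**Theorem 1 (uniform bound).** *Assume (A1) and $\ell\le1$. Then*
$$\rho(\Sigma)\le\|\Sigma\|_E\le C\,\frac{\lambda_1}{\lambda_2}\,(1+p)^{1/3}.$$
*The same holds for $\Sigma_h$ under (H1) and (H2).*

The bound contains no aspect ratio. This does not conflict with the factor $\Delta x_2/\Delta x_1$ in the arXiv version of [14]. There the interface row of subdomain $m$ is the heat flux divided by $\Delta x_m$, whereas we equate the fluxes themselves.

**Theorem 2 (the 1D formula is asymptotically exact).** *Assume (A1) and (A2), with no restriction on $p$. Then*
$$\frac{\|\Sigma\|_E}{qF(p)}\to1,\qquad\liminf\frac{\rho(\Sigma)}{\|\Sigma\|_E}>0 .$$

**Theorem 3 (cube-root law).** *Assume (A1), (A2) and $p\to\infty$, and put*
$$R=c_*\,\frac{\lambda_1}{\lambda_2}\Big(\frac{D_2}{D_1}\gamma\Delta t\Big)^{1/3}.$$
*Then $\rho(\Sigma)/R\to1$ and $\|\Sigma\|_E/R\to1$. The spectrum of $-\Sigma/R$ converges in the Hausdorff distance to*
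$$\{te^{\pm i\pi/6}:0\le t\le1\}.$$
*The same holds for $\Sigma_h$ under (H1)–(H3).*

## 4 Convergence Analysis in Several Dimensions

We use the operators
$$M=(\ell^{-2}-\Delta_\Gamma)^{1/2},\qquad N=\ell M\ge1,\qquad B_m=M^{-1/2}S_mM^{-1/2},\qquad T=B_2^{-1}$$
on $L^2(\Gamma)$. The map $g\mapsto B_2^{1/2}M^{1/2}g$ is an isometry from the energy space onto $L^2(\Gamma)$. It transforms $\Sigma$ into
$$-q\kappa A,\qquad A:=\kappa^{-1}T^{1/2}B_1T^{1/2}.\tag{6}$$

We write $\|\cdot\|_U$ for the $L^2$ norm on $U=\Gamma\times(0,1)$. The product measure and the Euclidean measure on $U$ are equivalent. We fix a smooth cutoff $\chi(y)$ that equals $1$ on $[0,1/2]$ and $0$ near $1$.

### 4.1 Approximate Extensions

We never solve the fluid problem. Instead we use approximate extensions and the standard primal-dual error identity. Define
$$\operatorname{res}(w)=\sup|a_m(w,\psi)|,\qquad\operatorname{res}^*(w)=\sup|a_m(\psi,w)|,$$
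with suprema over $\psi\in H_0^1(\Omega_m)$ such that $\|\nabla\psi\|_{L^2}\le1$.

**Lemma 2.** *If $w,\tilde w\in V_m$ have traces $g,\tilde g$, then*
$$|\langle S_mg,\tilde g\rangle-a_m(w,\tilde w)|\le\operatorname{res}(w)\operatorname{res}^*(\tilde w).$$
*The same holds for $S_{m,h}$ if $w,\tilde w\in V_{m,h}$.*

*Proof.* Let $\psi=u_g-w$. Then $\|\nabla\psi\|_{L^2}^2\le\operatorname{Re}a_m(\psi,\psi)=-\operatorname{Re}a_m(w,\psi)$, so $\|\nabla\psi\|_{L^2}\le\operatorname{res}(w)$. The difference to be estimated is $a_m(\psi,\tilde w)$. The discrete proof is identical. ∎

The velocity does not enter the constant in this lemma. For $w$ supported in $y\le1$, Hardy's inequality $\|\psi/y\|_U\le2\|\partial_y\psi\|_U$ and skew-symmetry give
$$\operatorname{res}(w)+\operatorname{res}^*(w)\le C\big(\|\nabla w\|_U+\ell^{-2}\|yw\|_U+\|y\,\beta\cdot\nabla w\|_U\big).\tag{7}$$
If $w$ is smooth and vanishes near $y=1$, Green's formula gives
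$$
\begin{gathered}
\operatorname{res}(w)\le C\|yL_mw\|_U,\qquad\operatorname{res}^*(w)\le C\|yL_m^*w\|_U,\\
a_m(w,\tilde w)=\langle-\partial_yw|_\Gamma,\tilde w|_\Gamma\rangle+(L_mw,\tilde w)_{\Omega_m}.
\end{gathered}\tag{8}
$$
Here $L_2^*=L_2$, and $L_1^*$ is $L_1$ with $\beta$ replaced by $-\beta$.

### 4.2 The Structure and Weak Flows

**Lemma 3.** *We have $B_2\ge c$ and $\|B_2-I\|\le C\ell$. Under (A1),*
$$|\langle(B_1-I)g,\tilde g\rangle|\le C\ell\|g\|\|\tilde g\|+C(1+p)^2\|N^{-1}g\|\|N^{-1}\tilde g\| .$$

*Proof.* For $u\in V_2$ with trace $g$,
$$\|M^{1/2}g\|^2=-\int_0^1\frac d{dy}\langle M\chi u,\chi u\rangle\,dy\le2\|M\chi u\|_U\|\partial_y(\chi u)\|_U\le Ca_2(u,u).\tag{9}$$
Hence $B_2\ge c$.

Now let $g,\tilde g$ be finite sums of eigenfunctions of $M$. Put
$$w=\chi(y)e^{-yM}M^{-1/2}g\tag{10}$$
and define $\tilde w$ in the same way. The spectral theorem gives $\|y^jM^kw\|_U\le C\|M^{k-j-1}g\|$. In this estimate a derivative in $x$ or $y$ counts as one factor $M$, because $M\ge1$.

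Since $(-\partial_y^2+M^2)e^{-yM}=0$, only the last two terms of (2) and the derivatives of $\chi$ contribute to $L_2w$. By (A1), $|(L_1-L_2)w|\le C(1+p)\ell^{-2}(|w|+y|\nabla w|)$. For $j=0,1$ we therefore have
$$\|y^jL_2w\|_U\le C\ell^j\|N^{-j}g\|,\qquad\|y^j(L_1-L_2)w\|_U\le C(1+p)\ell^{j-1}\|N^{-j-1}g\| .$$
The same bounds hold for $L_1^*$. Also $\|\tilde w\|_U\le C\ell\|N^{-1}\tilde g\|$, and the boundary term in (8) equals $\langle g,\tilde g\rangle$. In particular
$$|a_2(w,\tilde w)-\langle g,\tilde g\rangle|\le C\ell\|g\|\|\tilde g\|.\tag{11}$$
Both remaining claims follow from (8) and Lemma 2. ∎

### 4.3 A Bound for Flows of Any Strength

For strong flows, each frequency must be extended over its own layer thickness.

**Lemma 4.** *Under (A1),*
$$|\langle S_1g,\tilde g\rangle|\le C\|g\|_*\|\tilde g\|_*,\qquad\|g\|_*^2:=\|M^{1/2}g\|^2+\sigma^{1/3}\|M^{1/6}g\|^2 .$$
*Under (H1) and (H2), the same holds for $S_{1,h}$ on $X_h$.*

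*Proof.* For $j\ge0$ let $n_j=2^j/\ell$ and $r_j=n_j+(\sigma n_j)^{1/3}$. Decompose $g=\sum_jg_j$, where $g_j$ is the spectral component of $g$ for $M$ in $[n_j,2n_j)$. By density we may assume that the sum is finite. Then $\sum_j r_j\|g_j\|^2\le\|g\|_*^2$.

Choose $t_j\le1$ with $1\le r_jt_j\le C$. In the continuous case $t_j=1/r_j$ will do. Put
$$w_j=g_j(x)\,(1-y/t_j)_+,\qquad w=\sum_jw_j,$$
and define $\tilde w$ in the same way. On a slice $y<t_j$, (A1) and $n_j\ge1$ give
$$\|\beta\cdot\nabla w_j\|\le C\sigma y\,(n_j+y/t_j)\|g_j\|\le Cr_j^3\,y\,\|g_j\| .\tag{12}$$
Consequently, on each slice,
$$\|\nabla w_j\|+\ell^{-1}\|w_j\|+\ell^{-2}y\|w_j\|+y\|\beta\cdot\nabla w_j\|\le Cr_j\|g_j\|\,\mathbf 1_{\{y<t_j\}}.$$

Since $r_{j+1}\ge2^{1/3}r_j$, we have $\min(r_j,r_k)\le2^{-|j-k|/6}\sqrt{r_jr_k}$. Young's inequality for sequences yields
$$\sum_{j,k}\min(r_j,r_k)\|g_j\|\|\tilde g_k\|\le C\|g\|_*\|\tilde g\|_*.\tag{13}$$
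Moreover $r_jr_k\min(t_j,t_k)\le C\min(r_j,r_k)$. Hence the right hand side of (7) is at most $C\|g\|_*$, and the nonadvective part of $a_1(w,\tilde w)$ is at most $C\|g\|_*\|\tilde g\|_*$.

For the advective part and $j\le k$, (12) gives
$$\Big|\int(\beta\cdot\nabla w_j)\,\overline{\tilde w_k}\Big|\le Cr_j^3t_k^2\|g_j\|\|\tilde g_k\|\le C\min(r_j,r_k)\|g_j\|\|\tilde g_k\| .$$
For $j>k$ we move the derivative to $\tilde w_k$ by skew-symmetry and obtain the same final bound. Now (13) and Lemma 2 prove the claim.

In the discrete case, replace $M$ by the positive self-adjoint operator $M_h$ on $X_h$ defined by $\|M_hg\|=\|Mg\|$. By (H1), only indices with $n_j\le C/\min(h,\ell)$ occur. For these, (H2) gives
$$r_jy_1=n_jy_1+(\sigma y_1^2\cdot n_jy_1)^{1/3}\le C.$$
Take for $t_j$ the smallest node that is at least $1/r_j$. The grading gives $r_jt_j\le C$, and $w_j\in V_{1,h}$. The proof above then gives the bound with $M_h$ in place of $M$.

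Finally, $\|\Pi g\|\le\|g\|$ and $\|M_h\Pi g\|\le C\|Mg\|$. Interpolation gives $\|M_h^tg\|\le C\|M^tg\|$ for $g\in X_h$ and $0\le t\le1$. ∎

In terms of $B_1$, Lemma 4 says
$$|\langle\kappa^{-1}B_1g,\tilde g\rangle|\le C\big(\kappa^{-1/2}\|g\|+\|N^{-1/3}g\|\big)\big(\kappa^{-1/2}\|\tilde g\|+\|N^{-1/3}\tilde g\|\big).\tag{14}$$

**Proof of Theorem 1.** We have
$$\|\Sigma\|_E=q\sup_{g,\tilde g}\frac{|\langle S_1g,\tilde g\rangle|}{\|g\|_E\|\tilde g\|_E}.$$
By (9), $\|g\|_*^2\le(1+p^{1/3})\|M^{1/2}g\|^2\le C\kappa\|g\|_E^2$. Apply Lemma 4. Since (9) holds for every extension of $g$, the same argument applies to $\Sigma_h$. ∎

### 4.4 The Symbol of the Iteration Operator

Let $(x,\xi)\in T^*\Gamma$ and $\nu=(1+|\xi|^2)^{1/2}$. Integrals over $T^*\Gamma$ are taken with respect to the Liouville measure. Let $\operatorname{Op}$ be a semiclassical quantization on $\Gamma$ with small parameter $\ell$. We use the following standard facts [20, Chapters 4, 13–15], for $f,\tilde f\in C_c^\infty(T^*\Gamma)$ and $\varphi\in C_c^\infty(\mathbb R)$.

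**(Q1)** The operators $\operatorname{Op}(f)\operatorname{Op}(\tilde f)-\operatorname{Op}(f\tilde f)$ and $\operatorname{Op}(f)^*-\operatorname{Op}(\bar f)$ have norm $O(\ell)$. For $\zeta\in\mathbb C$, $\|\zeta I+\operatorname{Op}(f)\|\to\sup|\zeta+f|$.

**(Q2)** The operators $N^2\operatorname{Op}(f)-\operatorname{Op}(\nu^2f)$ and $\ell\,\tau\cdot\nabla_\Gamma\operatorname{Op}(f)-\operatorname{Op}(i\xi(\tau)f)$ have norm $O(\ell)$. For $f$ supported in a fixed compact set, $\|N^2\operatorname{Op}(f)\|$ is bounded by a fixed $C^k$ norm of $f$, uniformly in $\ell$.

**(Q3)** We have $\|\varphi(N)-\operatorname{Op}(\varphi(\nu))\|=O(\ell)$ and $\operatorname{rank}\varphi(N)=O(\ell^{1-d})$. For $\zeta\in\mathbb C$,
$$(2\pi\ell)^{d-1}\operatorname{tr}\big[(\zeta I+\operatorname{Op}(f))\varphi(N)\big]\to\int(\zeta+f)\varphi(\nu).$$

Our symbols are only continuous, so we make a definition. Let $f=\zeta+f_0$, where $f_0$ belongs to the space $C_0$ of continuous functions on $T^*\Gamma$ vanishing at infinity. For a sequence of bounded operators $G$, we write $G\sim f$ if for every $\varepsilon>0$ there is $f_\varepsilon\in C_c^\infty$ with
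$$\sup|f_0-f_\varepsilon|\le\varepsilon,\qquad\limsup\|G-\zeta I-\operatorname{Op}(f_\varepsilon)\|\le\varepsilon .$$

By (Q1), this relation respects sums, products, adjoints and uniform approximation. It implies $\|G\|\to\sup|f|$. If $\zeta'$ lies outside the closure of the range of $f$, a Neumann series shows that $\zeta'-G$ is eventually invertible, with $(\zeta'-G)^{-1}\sim(\zeta'-f)^{-1}$. By (Q3), $N^{-t}\sim\nu^{-t}$ for $t>0$, and $G\sim f$ implies
$$(2\pi\ell)^{d-1}\operatorname{tr}[G\varphi(N)]\to\int f\varphi(\nu).\tag{15}$$

**Proposition 5.** *Assume (A1), (A2) and $\kappa^{-1}\to e\in[0,1]$. Then $A\sim b_e$, where*
$$b_e(x,\xi)=\nu^{-1}\,s\big(e^2(D+|\xi|^2),\,(1-e^3)\,\xi(\tau(x))\big).$$

*Proof.* By Lemma 1(c), $b_e-e\in C_0$. By Lemma 3, $T^{1/2}=I+O(\ell)$, and by (14), $\kappa^{-1}B_1$ is uniformly bounded. So it suffices to show $\kappa^{-1}B_1\sim b_e$.

*Step 1: a wall layer extension.* Fix a real $f\in C_c^\infty(T^*\Gamma)$ with $|f|\le1$, and fix $0<\varepsilon\le1$. Put
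$$W^\varepsilon(z)=W\big(z;\ \varepsilon+e^2(D+|\xi|^2),\ (1-e^3)\xi(\tau(x))\big),\qquad s^\varepsilon=-\partial_zW^\varepsilon(0).$$
The added $\varepsilon$ makes this a smooth, decaying symbol even when $e=0$ and $\xi(\tau)=0$. For $\|g\|=\|\tilde g\|=1$ and $z=y/\delta$, let
$$w=\chi(\delta z)\operatorname{Op}(fW^\varepsilon(z))\,g,\qquad\tilde w=\chi(\delta z)\operatorname{Op}\big(f\,\overline{W^\varepsilon(z)}\big)\,\tilde g .\tag{16}$$
Their traces are $\operatorname{Op}(f)g$ and $\operatorname{Op}(f)\tilde g$. All estimates below are uniform in $g$ and $\tilde g$. Lemma 1(b) and (Q2) give
$$\|N^2\partial_z^jw\|+\|N^2\partial_z^j\tilde w\|\le C_\varepsilon\exp(-c_\varepsilon z),\qquad j\le2,\tag{17}$$
with constants depending on $\varepsilon$, $e$, $\tau$ and $f$.

By (2),
$$\delta^2L_1=-\partial_z^2+\kappa^{-2}(D-\ell^2\Delta_\Gamma)+\delta^2\beta\cdot\nabla-\delta H\partial_z-\delta z\kappa^{-2}\ell^2Q .$$
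The advective term is absent if $\gamma=0$. Otherwise, since $\sigma\delta^3/\ell=1-\kappa^{-3}$,
$$\delta^2\beta\cdot\nabla=(1-\kappa^{-3})\frac{v_t}{\gamma\delta}\cdot\ell\nabla_\Gamma+\delta\beta_n\partial_z,\qquad\Big|\frac{v_t}{\gamma\delta}\Big|\le Kz,\quad|\delta\beta_n|\le K\ell z^2 .\tag{18}$$
By (A2), $v_t/(\gamma\delta)\to z\tau$ uniformly on $\Gamma$ for each fixed $z$. Hence (Q2) and the equation (3) give, for each fixed $z$,
$$\delta^2L_1w=-\varepsilon\operatorname{Op}(fW^\varepsilon(z))\,g+o(1)\quad\text{in }L^2(\Gamma).$$

By (Q1) and Lemma 1(b), it follows that
$$\limsup\|\delta^2L_1w\|\le\varepsilon\exp(-\sqrt\varepsilon z),\qquad\limsup\|w\|\le\exp(-\sqrt\varepsilon z).$$
The same holds for $\delta^2L_1^*\tilde w$ and $\tilde w$. By (17) and (18), these slice norms have an exponentially decaying majorant independent of $\ell$, so we may integrate the limits in $z$. Using (8),
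$$\limsup\delta\operatorname{res}(w)^2\le C\int_0^\infty z^2\varepsilon^2\exp(-2\sqrt\varepsilon z)\,dz\le C\sqrt\varepsilon,\tag{19}$$
and likewise for $\delta\operatorname{res}^*(\tilde w)^2$. Also
$$\limsup\big|\delta a_1(w,\tilde w)-\langle\operatorname{Op}(fs^\varepsilon)g,\operatorname{Op}(f)\tilde g\rangle\big|\le C\int_0^\infty\varepsilon\exp(-2\sqrt\varepsilon z)\,dz\le C\sqrt\varepsilon .\tag{20}$$
Here $C$ does not depend on $\varepsilon$.

As $\varepsilon\to0$, $s^\varepsilon\to\nu b_e$ uniformly on the support of $f$, by Lemma 1(c). Lemma 2 now gives
$$\delta\operatorname{Op}(f)^*S_1\operatorname{Op}(f)\sim f^2\nu b_e.\tag{21}$$

*Step 2: low frequencies.* Let $\varphi\in C_c^\infty(\mathbb R)$ with $0\le\varphi\le1$, and take $f=\varphi(\nu)\nu^{-1/2}$. Then
$$N^{1/2}\operatorname{Op}(f)=N^{-3/2}\,N^2\operatorname{Op}(f)\sim\varphi(\nu),$$
so this operator differs from $\varphi(N)$ by $o(1)$ in norm. Since $\delta S_1=N^{1/2}(\kappa^{-1}B_1)N^{1/2}$, (21) becomes
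$$\varphi(N)\,\kappa^{-1}B_1\,\varphi(N)\sim\varphi(\nu)^2b_e .\tag{22}$$

*Step 3: high frequencies.* Put $G=\kappa^{-1}B_1-eI$. Use Lemma 3 if $e>0$ and (14) if $e=0$. In both cases, with $C'$ depending on $e$,
$$|\langle Gg,\tilde g\rangle|\le C'\|N^{-1/3}g\|\|N^{-1/3}\tilde g\|+o(1)\|g\|\|\tilde g\| .\tag{23}$$
If $\varphi=1$ on $[1,\nu_0]$, then
$$\limsup\|G-\varphi(N)G\varphi(N)\|\le2C'\nu_0^{-1/3}.$$
Combining this with (22) and letting $\nu_0\to\infty$ gives $G\sim b_e-e$. ∎

### 4.5 From the Symbol to the Spectrum

For nonnormal operators, the spectrum need not approach the range of the symbol. It does so when this range has no area. The next lemma is an analogue of a theorem of Tilli on Toeplitz matrices [18], and its proof uses the familiar device of subharmonic perturbation determinants.

**Lemma 6.** *Let $G\sim f\in C_0$ with $f\not\equiv0$. Suppose that the closure $Z$ of the range of $f$ has planar measure zero. Then the spectrum of $G$ converges to $Z$ in the Hausdorff distance.*

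*Proof.* The spectra are uniformly bounded. If $\zeta\notin Z$, then $(\zeta-G)^{-1}$ is eventually uniformly bounded, so $\zeta$ is not an accumulation point of the spectra.

It remains to show that each point of $Z$ is approached by the spectra. The nonzero values of $f$ are dense in $Z$, so it suffices to consider such a value $\zeta_0$. Suppose that, along a subsequence, an open disc $O$ centred at $\zeta_0$ is free of spectrum. Shrink $O$ and choose $\varepsilon>0$ so that $|\zeta|\ge3\varepsilon$ on $O$.

Choose $\varphi\in C_c^\infty(\mathbb R)$ such that $f_1=f(1-\varphi(\nu))$ satisfies $|f_1|\le\varepsilon$. Put $G_0=G\varphi(N)$ and $G_1=G-G_0$. Then $\operatorname{rank}G_0\le C\ell^{1-d}$ and $G_1\sim f_1$, so eventually $\|G_1\|\le2\varepsilon$. The function
$$\Phi(\zeta)=\det\big(I-G_0(\zeta-G_1)^{-1}\big)=\det\big((\zeta-G)(\zeta-G_1)^{-1}\big)$$
is holomorphic and has no zeros in $O$. The rank bound gives $\ell^{d-1}\log|\Phi|\le C$ on $O$, where constants in this proof may depend on everything except $\ell$.

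Fix $\zeta_1\in O\setminus Z$. The identity $1/\Phi(\zeta_1)=\det(I+G_0(\zeta_1-G)^{-1})$ gives $\ell^{d-1}\log|\Phi(\zeta_1)|\ge-C$. By Harnack's inequality, the harmonic functions $\ell^{d-1}\log|\Phi|$ are locally uniformly bounded in $O$. So are their derivatives, and hence so are the holomorphic functions
$$\Psi(\zeta)=(2\pi\ell)^{d-1}\frac{\Phi'(\zeta)}{\Phi(\zeta)}=(2\pi\ell)^{d-1}\operatorname{tr}\big[(\zeta-G_1)^{-1}(\zeta-G)^{-1}G\varphi(N)\big].$$
By Montel's theorem, a subsequence converges to a function holomorphic in $O$.

Let $Y$ be the compact support of $\varphi(\nu)$. For $\zeta\in O\setminus Z$, (15) identifies the limit as
$$\int_Y\frac1{\zeta-f}-\int_Y\frac1{\zeta-f_1}.$$
The second integral is holomorphic in $O$. The first is the Cauchy transform of the image under $f$ of the Liouville measure on $Y$. It therefore agrees almost everywhere in $O$ with a holomorphic function.

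Applying $\bar\partial$ in the sense of distributions shows that the image measure vanishes on $O$. But $f^{-1}(O)$ is open and nonempty, and it lies in $Y$ because $|f|\le\varepsilon$ outside $Y$. This is a contradiction. ∎

**Proof of Theorem 3 for $\Sigma$.** Here $e=0$, and Proposition 5 gives
$$A\sim b_0=c_0\,\frac{(i\,\xi(\tau(x)))^{1/3}}{\sqrt{1+|\xi|^2}}.$$
Wherever $b_0\ne0$, its argument is $\pm\pi/6$, and replacing $\xi$ by $-\xi$ changes the sign. By (5) and $\max|\tau|=1$, its modulus ranges over $[0,c_*]$. The range of $b_0$ thus consists of two segments, and Lemma 6 applies. Also $\|A\|\to c_*$. The claims follow from (6) and $\kappa/p^{1/3}\to1$. ∎

**Proof of Theorem 2.** Every subsequence has a further subsequence along which $\kappa^{-1}\to e$, so we may assume this. By Proposition 5, $\|A\|\to\sup|b_e|>0$.

Lemma 1(c) and (d) give $\kappa^{-1}F(p)=\sup|b_{1/\kappa}|$. Moreover $b_{1/\kappa}\to b_e$ uniformly. This follows from continuity on compact sets and from the bound $|b_t-t|\le C\nu^{-2/3}$, valid for all $t\in[0,1]$. Together with (6), this proves the first claim.

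If $e=0$, Theorem 3 gives $\rho(A)\to c_*$. If $e>0$, then for each $\varepsilon>0$ the operator $A-eI$ is eventually within $\varepsilon$ of a finite rank operator. The essential spectrum of $A$ is nonempty and lies within $\varepsilon$ of $e$, so $\liminf\rho(A)\ge e$. Since $\|A\|$ is bounded, no subsequence has $\rho(A)/\|A\|\to0$. ∎

## 5 Extension of the Analysis

### 5.1 The Fully Discrete Cube-Root Law

We now prove Theorem 3 for $\Sigma_h$. Thus $e=0$, and (H1)–(H3) hold.

Let $P$ be the orthogonal projection of $L^2(\Gamma)$ onto $M^{1/2}X_h$. Define $B_{m,h}$ by
$$\langle B_{m,h}g,\tilde g\rangle=\langle S_{m,h}M^{-1/2}Pg,\,M^{-1/2}P\tilde g\rangle .$$
Let $T_h$ be the inverse of $B_{2,h}$ on the range of $P$, extended by zero. As in (6), $\Sigma_h$ is unitarily equivalent to the restriction to this range of
$$-q\kappa A_h,\qquad A_h=\kappa^{-1}T_h^{1/2}B_{1,h}T_h^{1/2}.$$
On the complement $A_h$ vanishes. This only adds the spectral point $0$, which is not isolated in the limit set. By Lemma 6, it suffices to prove $A_h\sim b_0$.

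*The structure.* Let $u\in V_2$ solve the Neumann problem $a_2(u,\psi)=\langle M^{1/2}g,\psi|_\Gamma\rangle$ for all $\psi\in V_2$, and let $u_h$ be its Galerkin approximation. Then $\langle Tg,g\rangle=a_2(u,u)$ and $\langle T_hg,g\rangle=a_2(u_h,u_h)$. Hence $0\le T_h\le T$, and
$$\langle(T-T_h)g,g\rangle=\min_{\psi\in V_{2,h}}a_2(u-\psi,u-\psi).$$

Let $g$ lie in the range of $\varphi(N)$, for a fixed $\varphi\in C_c^\infty(\mathbb R)$, and take $w$ from (10). By (11) and Lemma 3,
$$a_2(u-w,u-w)=\langle Tg,g\rangle-2\|g\|^2+a_2(w,w)\le C\ell\|g\|^2 .$$
Also $\|w\|_{H^2}\le C\|Mg\|\le C_\varphi\|g\|/\ell$. By (H3), $w$ is within $C_\varphi(h/\ell)\|g\|$ of $V_{2,h}$ in the norm induced by $a_2$. Therefore $\|(T_h-I)\varphi(N)\|\to0$.

Since $(I-P)T_h=0$ and $T_h^{1/2}-I=(T_h^{1/2}+I)^{-1}(T_h-I)$, we conclude that
$$\|(I-P)\varphi(N)\|\to0,\qquad\|(T_h^{1/2}-I)\varphi(N)\|\to0 .\tag{24}$$

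*The fluid at high frequencies.* By Lemma 4, (14) holds for $B_{1,h}$ with $Pg,P\tilde g$ on the right hand side. The first limit in (24), valid for all $\varphi$, gives $\|N^{-1/3}(I-P)\|\to0$. So (23) holds for $G=\kappa^{-1}B_{1,h}$.

*The fluid at low frequencies.* For functions supported in $y\le1$, put
$$\mathcal N(w)^2=\int_0^{1/\delta}(1+z)^6\big(\|\partial_zw\|^2+\|Nw\|^2\big)\,dz .$$
From (7), (18) and $\delta\le\ell$ we get
$$\delta|a_1(w,\tilde w)|\le C\mathcal N(w)\mathcal N(\tilde w),\qquad\sqrt\delta\,\big(\operatorname{res}(w)+\operatorname{res}^*(w)\big)\le C\mathcal N(w).\tag{25}$$

Take $w,\tilde w$ from (16). Let $w_h,\tilde w_h\in V_{1,h}$ be the piecewise linear interpolants in $y$ of $\Pi w$ and $\Pi\tilde w$. By (H1) and (H3),
$$\|N\Pi g\|\le C\|Ng\|,\qquad\|N(I-\Pi)g\|\le C(h/\ell)\|N^2g\|.$$
In the variable $z$, the mesh interval starting at $z_i=y_i/\delta$ has length at most $h_\perp(1+z_i)$. The exponential decay in (17) and the elementary interpolation estimate on each interval therefore give
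$$\mathcal N(w-w_h)+\mathcal N(\tilde w-\tilde w_h)\le C_\varepsilon(h/\ell+h_\perp)\to0 .$$

The norms $\mathcal N(w)$ and $\mathcal N(\tilde w)$ are bounded by (17). By (25), the estimates (19) and (20) remain valid for $w_h,\tilde w_h$. Their traces are $\Pi\operatorname{Op}(f)g$ and $\Pi\operatorname{Op}(f)\tilde g$. The discrete form of Lemma 2 then gives
$$\big(N^{1/2}\Pi\operatorname{Op}(f)\big)^*\,\kappa^{-1}B_{1,h}\,\big(N^{1/2}\Pi\operatorname{Op}(f)\big)\sim f^2\nu b_0 .$$

Since $\|N^{1/2}(I-\Pi)\operatorname{Op}(f)\|\to0$, Steps 2 and 3 of Proposition 5 apply and yield $\kappa^{-1}B_{1,h}\sim b_0$. As $b_0\in C_0$, this operator is approximated in norm by its products with $\varphi(N)$ on both sides. The second limit in (24) and the boundedness of $T_h$ give $A_h\sim b_0$. This completes the proof of Theorem 3. ∎

### 5.2 Critical Time Step and Relaxation

The equation $R=1$ defines the time step
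$$\Delta t_*=\frac1{c_*^3\,\gamma}\Big(\frac{\lambda_2}{\lambda_1}\Big)^2\frac{\alpha_2}{\alpha_1},\qquad c_*^{-3}=6.70\ldots,\tag{26}$$
and $R=(\Delta t/\Delta t_*)^{1/3}$. Relaxation with a parameter $0<\theta\le1$ replaces $\Sigma$ by $\Sigma_\theta=(1-\theta)I+\theta\Sigma$.

**Corollary 7.** *Under the assumptions of Theorem 3, the following statements hold for $\Sigma$ and for $\Sigma_h$.*

(a) *If $\limsup\Delta t/\Delta t_*<1$, the iteration is eventually a contraction in the energy norm. If $\liminf\Delta t/\Delta t_*>1$, it eventually diverges for some initial guess.*

(b) *If $R$ stays bounded, then uniformly in $\theta$*
$$\rho(\Sigma_\theta)=\max\big(1-\theta,\ |1-\theta-\theta Re^{i\pi/6}|\big)+o(1).$$
*The maximum is smallest at*
$$\theta_*=\frac{\sqrt3}{\sqrt3+R},\qquad\text{where it equals}\quad\frac R{\sqrt3+R}.$$

*Proof.* Part (a) follows from the limits of the norm and of the spectral radius.

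For (b), the convex function $|1-\theta-\theta R\zeta|$ attains its maximum over the two limiting segments at an endpoint. The square of the second entry is
$$(1-\theta)^2-\sqrt3R\,\theta(1-\theta)+R^2\theta^2 .$$
This is below $(1-\theta)^2$ for $0<\theta<\theta_*$ and equals it at $\theta_*$. It is convex in $\theta$, and its derivative at $\theta_*$ is $R\big(\sqrt3-2/(\sqrt3+R)\big)>0$. So the maximum decreases up to $\theta_*$ and increases afterwards. ∎

## 6 Real Data Examples

The table evaluates the leading order formulas for the material data of [14]. The entries are values of these formulas, not simulation results.

| Case | $qF(0)$ (no flow) | $R$ at $\gamma\Delta t=10^4$ | $R$ at $\gamma\Delta t=10^5$ | $\gamma\Delta t_*$ |
|---|---|---|---|---|
| Air–Steel | $5.0\cdot10^{-4}$ | $5.2\cdot10^{-3}$ | $1.1\cdot10^{-2}$ | $7.3\cdot10^{10}$ |
| Water–Steel | $0.12$ | $0.63$ | $1.36$ | $3.9\cdot10^4$ |

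For air, the flow raises the predicted rate by an order of magnitude, but the rate stays small. The threshold lies far beyond practical time steps.

For water, the theory without flow predicts fast convergence, while (26) predicts divergence at moderate steps. A wall shear rate of $10^4\,\mathrm s^{-1}$ gives $\Delta t_*\approx4\,\mathrm s$. The corresponding penetration depth is about $7.5\,\mathrm{mm}$, so the asymptotic regime is relevant for workpieces much larger than that.

## 7 Summary and Conclusions

We analyzed the Dirichlet–Neumann iteration for forced convection coupled to heat conduction across a smooth closed interface. For small penetration depth and an asymptotically linear wall profile, the 1D formula (4) gives the energy contraction factor in any dimension. The flow enters only through its maximal wall shear rate. For large $\gamma\Delta t$ the spectral radius follows a cube-root law with a universal constant, also for resolving finite element discretizations. A large jump in the conductivities therefore does not by itself guarantee convergence: the time step must stay below (26), or relaxation must be used.

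Several questions remain. For bounded nonzero $p$, we determined the energy norm to leading order but the spectral radius only up to a constant factor. The asymptotic results come without an explicit remainder. Interfaces with corners, finite volume schemes, temperature dependent coefficients and the feedback of the temperature on a compressible flow are not covered.

## References

[1] D. Bennequin, M. J. Gander, L. Gouarin, L. Halpern. Optimized Schwarz waveform relaxation for advection reaction diffusion equations in two dimensions. arXiv:1407.1197.

[2] P. Birken, M. J. Gander, N. Kotarsky, L.-D. Lu. Dirichlet–Neumann waveform relaxation for heterogeneous heat equations: continuous and time discrete $L^2$ analysis. arXiv:2606.29987.

[3] P. Birken, N. Kotarsky. Dirichlet–Neumann waveform relaxation for heterogeneous heat equations: fully discrete $l^2$ analysis. arXiv:2610.01475.

[4] J. Bergh, J. Löfström. *Interpolation Spaces*. Springer, 1976. (For the interpolation step in Lemma 4.)

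[5] K. D. Cole. Conjugate heat transfer from a small heated strip. *Int. J. Heat Mass Transfer* 40 (1997).

[6] M.-P. Errera, S. Chemin. Optimal solutions of numerical interface conditions in fluid–structure thermal analysis. *J. Comput. Phys.* 245 (2013).

[7] M. B. Giles. Stability analysis of numerical interface conditions in fluid–structure thermal analysis. *Int. J. Numer. Meth. Fluids* 25 (1997).

[8] M. Görtz, P. Birken. On the convergence rate of the Dirichlet–Neumann iteration for coupled Poisson problems on unstructured grids. In *Finite Volumes for Complex Applications IX*, Springer, 2020.

[9] J. Havlica, Y. Bazaikin, V. Harrandt, F. Huchet, J. Tihon. Curvature effects on Graetz–Lévêque transport from finite wall bands in pipe flow. arXiv:2611.39832.

[10] W. D. Henshaw, K. K. Chand. A composite grid solver for conjugate heat transfer in fluid–structure systems. *J. Comput. Phys.* 228 (2009).

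[11] A. Lévêque. Les lois de la transmission de chaleur par convection. *Annales des Mines* 13 (1928).

[12] M. J. Lighthill. Contributions to the theory of heat transfer through a laminar boundary layer. *Proc. R. Soc. Lond. A* 202 (1950).

[13] T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.* 13 (1972). (For the inequality in Lemma 1.)

[14] A. Monge, P. Birken. On the convergence rate of the Dirichlet–Neumann iteration for unsteady thermal fluid structure interaction. arXiv:1705.05201; *Comput. Mech.* 62 (2018).

[15] S. Nataj, D. C. Del Rey Fernández, D. Brown, R. Jaiman. A finite-difference summation-by-parts, conditionally stable partitioned algorithm for conjugate heat transfer problems. arXiv:2602.17843.

[16] A. Quarteroni, A. Valli. *Domain Decomposition Methods for Partial Differential Equations*. Oxford University Press, 1999.

[17] R. L. Schilling, R. Song, Z. Vondraček. *Bernstein Functions: Theory and Applications*. 2nd ed., De Gruyter, 2012.

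[18] P. Tilli. Some results on complex Toeplitz eigenvalues. *J. Math. Anal. Appl.* 239 (1999).

[19] T. Verstraete, S. Scholl. Stability analysis of partitioned methods for predicting conjugate heat transfer. *Int. J. Heat Mass Transfer* 101 (2016).

[20] M. Zworski. *Semiclassical Analysis*. Graduate Studies in Mathematics 138, AMS, 2012.
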